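# Secure Semantic Communication With Finite Encoder Memory: Memory-Key-Equivocation Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kozlov, Mirmohseni and Tafazolli bounded the equivocation of a semantic source sent over a wiretap channel, and asked for a simpler scheme that meets the converse. We study how close a scheme can come if its encoder stores only $B$ bits between source symbols. Alphabets are finite, the key is read once at a limited average rate, and the decoder is unrestricted. Let $\Gamma$ be the least secrecy rate (key plus wiretap coding) at which the best known converse permits full semantic secrecy. Let $\sigma^2$ be a single-letter dispersion, assumed positive. If the encoder sees only the observed part and the secrecy rate is $\Gamma+x/B$, then on every degraded wiretap channel the leakage per symbol is at least
$$\frac{1-o(1)}{B}\cdot\frac{x}{e^{2x/\sigma^2}-1},$$
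where the last factor is $\sigma^2/2$ at $x=0$. A key-recycling cipher attains this bound on a noiseless public link of sufficient bandwidth. If the encoder also sees the semantic part, the same cipher leaks only $O(B^{-2})$ at its threshold. This order is optimal when the observed part is reproduced losslessly and suffices to meet the semantic distortion. In that regime the two encoders have the same threshold, yet on the public link leakage $\varepsilon$ costs the first $(1+o(1))\sigma^2/(2\varepsilon)$ bits of memory and the second $\Theta(\varepsilon^{-1/2})$.

## I. Introduction

A semantic source has an observed part $U$ and a correlated semantic part $S$. Hiding only $S$ can take far less key than hiding everything. Suppose that $U$ is a fair bit $S$ flipped with probability $0.25$, and that $U$ must be delivered over a public link. A one-time pad uses one key bit per symbol, while $I(S;U)\approx0.189$ bits suffice to hide $S$. However, the one-time pad needs no memory, and the known schemes that realise the saving work on long blocks.

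Kozlov, Mirmohseni and Tafazolli [1] formulated this problem with lossy reconstruction, a secret key and a wiretap channel. They compared an encoder that sees only $U$ (Case 1) with one that sees $(S,U)$ (Case 2). They closed by asking for a less complex scheme that is tight with the converse.

We measure complexity by the encoder's memory and show how far this programme can go. For a source of full support that needs any secrecy resource, no finite-memory Case 1 encoder reaches full semantic secrecy at the threshold on a degraded channel. On a public link of sufficient bandwidth we find the exact leading term of the shortfall. Memory also separates the two cases in a regime where their asymptotic limits agree.

### A. Related Works

Yamamoto studied cipher systems with correlated source outputs [3] and with lossy transmission over wiretap channels [4]. Guo et al. [5] considered a keyed semantic source. The converse of [1] was sharpened in [2], which characterises the region for less noisy channels. None of these works limits the memory.

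Our encoder is a randomised, time-varying version of Merhav's finite-state encrypter [6]; see [7] for wiretap channels. Those works protect the whole source sequence and identify first-order limits. Second-order wiretap bounds [8] are stated in terms of blocklength, which a memory limit does not restrict. Draper and Saad [9] prove space lower bounds for the different task of random sampling.

Several ingredients come from elsewhere. A finite key buffer was analysed as a queue, for a particular fading-channel scheme, in [10]. Our limiting function is the classical loss rate of a Brownian motion between two barriers [11], and our potential is a rank-dependent mean [12]. The cipher combines key recycling [13], the duplex construction [14] and homophonic substitution [15]. It is analysed like a random trellis code [16].

### B. Contributions and Paper Structure

1. We show that every encoder with $B$ bits of memory contains an implicit queue of capacity $B$. This gives a Case 1 converse with an explicit constant for degraded channels, and for all wiretap channels in the lossless regime (Theorem 1).
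2. We prove a Case 2 converse of order $B^{-2}$ for all wiretap channels in the lossless regime (Theorem 2).
3. On a public link of sufficient bandwidth, one cipher matches the constant of the first bound and the order of the second (Theorem 3).

Both converses assume positive dispersion. Section II gives the model, Section III the converses and Section IV the cipher. Section V treats the binary model of [1], and Section VI concludes. Two lemmas are proved in the appendices.

### Notation

Logarithms are to base 2. We write $[z]^\pm=\max\{\pm z,0\}$ and $a*b=a(1-b)+(1-a)b$. The binary entropy is $H_b$, and $\mathcal B(\cdot)$ is a Bernoulli law. For random variables (r.v.s), $P(F|G)$ is the conditional mass function evaluated at $(F,G)$. The information density is $\imath(F;G|E)=\log[P(F|G,E)/P(F|E)]$.

## II. Problem Statement and Supplementary Results

### A. Problem Statement

As in [1], an i.i.d. source $p_{S,U}$ is sent over a memoryless wiretap channel $p_{Y,Z|X}$, with distortion measures $d_s$ and $d_u$. All alphabets are finite. The encoder sees $V=U$ in Case 1 and $V=(S,U)$ in Case 2. The key is a tape of independent fair bits.

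**Definition 1 (Code with memory $B$).** The encoder has a state in $\{0,1\}^B$ with a fixed initial value. In step $t=1,\dots,k$ it observes $V_t$, reads a bounded number of new key bits, emits $n_t\ge0$ channel inputs and updates its state. It may choose the number of key bits adaptively, but it cannot read a bit twice. Its rules may depend on $t$ and on fresh private randomness. The $n_t$ are fixed in advance, and $n=\sum_t n_t$. The decoder is any function of $Y^n$ and the whole tape.

**Definition 2 (Least leakage).** Given $(r,R_k,D_s,D_u)$, let $L_i(B)$ be the least $L$ with the following property. For every $\epsilon>0$ there is a Case $i$ code with memory $B$ and $k\ge1/\epsilon$ that reads at most $k(R_k+\epsilon)$ key bits on average and satisfies
$$n\le k(r+\epsilon),\qquad \mathbb E\,d_s(S^k,\hat S^k)\le D_s+\epsilon,\qquad \mathbb E\,d_u(U^k,\hat U^k)\le D_u+\epsilon,$$
$$\tfrac1kH(S^k|Z^n)\ge H(S)-L-\epsilon .$$
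If there is no such $L$, put $L_i(B)=\infty$.

Thus $H(S)-L_i(B)$ is the largest semantic equivocation $\Delta_s$. Adding the constraints of [1] on $\Delta_u$ and $\Delta_{su}$ can only increase $L_i(B)$.

Let $C_s$ be the secrecy capacity, and call $R\doteq R_k+rC_s$ the *secrecy rate*. The *public link* is the channel $Y=Z=X\in\{0,1\}$, for which $R=R_k$.

### B. Background: Threshold and Dispersion

Write $A=(\hat S,\hat U)$. Let $\mathcal P_i$ be the set of Case $i$ test channels $p_{A|V}$ that meet both distortion constraints. We assume it is nonempty.

**Definition 3 (Threshold and dispersion).** Put
$$\Gamma_i=\min_{p\in\mathcal P_i}I_p(S;A),\qquad \sigma^2(p)=\mathbb E\,\mathrm{Var}\,[\,\imath(S;A)\mid V,A\,].$$
The dispersion $\sigma^2$ is the minimum of $\sigma^2(p)$ over the $p\in\mathcal P_1$ that attain $\Gamma_1$.

In Case 1, $\sigma^2(p)$ is continuous in $p$, because $p(s|a)\ge p(s|u)p(u,a)$ and $z\log^2z\to0$ as $z\to0$. If $p_{S,U}$ has full support, then $\sigma^2(p)=0$ forces $S$ and $A$ to be independent. For such sources, $\Gamma_1>0$ therefore implies $\sigma^2>0$. In Case 2, $\sigma^2(p)$ is always zero.

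Without a memory limit, the leakage is at least
$$[\Gamma_i-R]^+ . \tag{1}$$
Equality holds on the public link and on binary symmetric wiretap channels, provided the main channel can carry $I(V;A)$ for a minimising test channel [2, Theorems 1 and 2].

**Definition 4 (Lossless regime).** In the lossless regime, $d_u$ is the Hamming distortion, $D_u=0$ and $D_s\ge\min_f\mathbb E\,d_s(S,f(U))$.

In this regime $\Gamma_1=\Gamma_2=I(S;U)$ and $\sigma^2=\mathbb E\,\mathrm{Var}[\imath(S;U)|U]$.

We use the following standard facts.

* **(F1)** If $\mathbb E\,2^{-G}\le1$, then $\mathbb E[G]^-\le1$, since $z\le2^z$. Every information density satisfies the hypothesis.
* **(F2)** A random binary string of mean length $\lambda$ has entropy at most $\lambda+\log(e(1+\lambda))$.
* **(F3)** If $G\to X^n\to(Y^n,Z^n)$, then $I(G;Y^n)-I(G;Z^n)\le nC_s$. If $X\to Y\to Z$, then $C_s=\max_{p_X}I(X;Y|Z)$ [17, Ch. 17].

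**Lemma 1.** *In the lossless regime, on any wiretap channel, the codes of Definition 2 satisfy $H(U^k|Z^n)\le k(R+o(1))$ as $\epsilon\to0$.*

*Proof.* Let $\tilde K$ be the string of key bits read. The unread tape is independent of $(U^k,Y^n,\tilde K)$, so Fano's inequality gives $H(U^k|Y^n,\tilde K)=o(k)$. By (F2), $H(U^k|Y^n)\le kR_k+o(k)$. Now apply (F3) with $G=U^k$. ∎

## III. Converse Results

Define
$$\Psi(x)=\frac{x}{e^{2x/\sigma^2}-1},\qquad \Psi(0)=\frac{\sigma^2}{2}.$$

**Theorem 1 (Converse, Case 1).** *Let $\sigma^2>0$. Suppose that (a) the wiretap channel is physically or stochastically degraded, or (b) the regime is lossless. Fix $x\in\mathbb R$, and let $r$ and $R_k$ depend on $B$ so that $R\le\Gamma_1+x/B$. Then*
$$\liminf_{B\to\infty}B\,L_1(B)\ge\Psi(x).$$

**Theorem 2 (Converse, Case 2).** *In the lossless regime with $\sigma^2>0$, there is $c>0$, depending only on $p_{S,U}$, such that for every wiretap channel and every $B\ge1$,*
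$$2L_2(B)+R-I(S;U)\ge c/B^2 .$$

**Remark 1.** $L_1(B)$ is nonincreasing in $B$. Hence Theorem 1 at $R=\Gamma_1$ gives $L_1(B)>0$ for every finite $B$.

Theorem 1 can be read as a statement about a queue. Each source symbol consumes $\imath(S;A)$ bits of secrecy, the key and the channel supply secrecy, and the state stores at most $B$ bits of it. An empty store leaks and a full one wastes supply. A Case 1 encoder cannot see the part of the demand that has variance $\sigma^2$, so it cannot steer away from either boundary.

### A. Comparison to Known Results

*1) Unlimited memory.* At $R=\Gamma_1+x/B$, the bound (1) equals $[-x]^+/B$. We have $\Psi(x)>[-x]^+$ for every $x$, and the difference vanishes as $|x|\to\infty$.

*2) Block codes.* A block code of length $k_0$, used repeatedly with fresh key, has memory $O(k_0)$. The theorems therefore cover the schemes of [1] and [2]. They also cover encoders whose state is never reset.

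*3) Classic sources.* If $S$ is a function of $U$, then $\sigma^2=0$. The penalty in Theorem 1 arises only when the semantics are hidden from the encoder.

### B. Proof of Theorem 1

#### 1) Supplementary Results

Put $y=2x/\sigma^2$ and
$$\phi(u)=\frac{u}{u+e^y(1-u)},\qquad \theta_1=\int_0^1\phi>0,\qquad \theta_2=\Big(\int_0^1\sqrt{\phi'}\Big)^2 .$$
Let $\psi=y/(e^y-1)$, with $\psi=1$ at $y=0$. Integration gives $\theta_2=e^y\psi^2$ and $y\theta_1=\theta_2-\psi$. Hence
$$\theta_2\sigma^2/2-\theta_1x=\Psi(x). \tag{2}$$
For an integrable r.v. $G$ with quantile function $q_G$, define the potential
$$\rho(G)=\int_0^1q_G(u)\phi(u)\,du .$$

**Lemma 2.** *The potential has the following properties.*

1. *$\rho(G+c)=\rho(G)+\theta_1c$ for every constant $c$.*
2. *If $G\le G'+E$ with $E\ge0$, then $\rho(G)\le\rho(G')+\mathbb E\,E$.*
3. *Let $G$ take finitely many values in an interval of length $B$. Let $\xi$, independent of $G$, be a sum of independent centred terms whose variances add to $v$ and whose third absolute moments add to $\beta$. Then*
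$$\rho(G+\xi)\ge\rho(G)+\frac{\theta_2v}{2B}-O\big(v^{5/4}B^{-3/2}+\beta^{1/3}\big),$$
*where the implied constant depends only on $y$.*

The proof is in Appendix A.

#### 2) Block Structure

We may assume $L_1(B)<\infty$. Take a code as in Definition 2 with $L=L_1(B)$. Cut the $k$ steps into $J=\lceil k/\ell\rceil$ blocks of length $\ell$, the last possibly shorter. Bold letters denote blocks, and $\mathbf K_j$ is the key string read in block $j$. Let $M_j$ be the state after block $j$. Both $M_0$ and, without loss of generality, $M_J$ are constant.

* Under (a), performance depends only on the two marginal channels, so we assume $X\to Y\to Z$. Put $\mathbf W_j=(\mathbf Y_j,\mathbf K_j,\mathbf Z_j)$, $\mathbf T_j=(\mathbf X_j,\mathbf K_j)$ and $A_t=(\hat S_t,\hat U_t)$.
* Under (b), put $\mathbf W_j=(\mathbf U_j,\mathbf Z_j)$, $\mathbf T_j=\mathbf U_j$ and $A_t=U_t$.

Write $W=\mathbf W^J$ and $\pi_j=P(\mathbf W_j|\mathbf T_j,\mathbf Z_j)$. Three properties hold in both settings.

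* **(P1)** Given $M_j$, the variables of blocks $1,\dots,j$ are independent of those of later blocks.
* **(P2)** Given $(\mathbf T_j,\mathbf Z_j)$, the variable $\mathbf W_j$ is independent of $(\mathbf S_j,M_{j-1},M_j)$.
* **(P3)** $S^k\to W\to A^k$, because $A^k$ depends only on $W$ and the unread tape.

Let $p$ be the law of $(S_t,U_t,A_t)$ averaged over $t$, and put
$$\Sigma_j=\sum_{t\text{ in blocks }1,\dots,j}\log\frac{p(S_t|A_t)}{p(S_t)} .$$
Then $\mathbb E\,\Sigma_J=kI_p(S;A)$.

#### 3) The Implicit Queue

Define
$$\lambda_j=\imath(\mathbf Z_j;\mathbf S^j|\mathbf Z^{j-1}),\qquad \nu_j=\log\frac{P(\mathbf S_j|\mathbf S^{j-1},W)}{\prod_{t\text{ in block }j}p(S_t|A_t)},$$
$$\omega_j=\imath(\mathbf W^j;M_{j-1},\mathbf T_j\,|\,\mathbf Z^j,\mathbf S^j,M_j),\qquad Q_j=\imath(M_j;W|\mathbf Z^j,\mathbf S^j).$$
Here $Q_j$ is the queue content, $\lambda_j$ is leakage and $\nu_j+\omega_j$ is waste.

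All four satisfy the hypothesis of (F1); for $\nu_j$ this uses (P3). Also $Q_j\le-\log P(M_j|\mathbf Z^j,\mathbf S^j)$, so $\mathbb E\,2^{Q_j-B}\le1$. Let $\tilde Q_j$ be $Q_j$ clipped to $[0,B]$. Then
$$\mathbb E|Q_j-\tilde Q_j|\le2,\qquad Q_0=Q_J=0. \tag{3}$$

We now derive a balance equation. Causality gives $\sum_{i\le j}\lambda_i=\imath(\mathbf S^j;\mathbf Z^j)$. Since $W$ contains $\mathbf Z^j$,
$$\Sigma_j+\sum_{i\le j}\nu_i=\imath(\mathbf S^j;W)=\sum_{i\le j}\lambda_i+\log\frac{P(W|\mathbf Z^j,\mathbf S^j)}{P(W|\mathbf Z^j)} . \tag{4}$$
By (P1),
$$\log P(W|\mathbf Z^j,\mathbf S^j)=\log P(\mathbf W^j|\mathbf Z^j,\mathbf S^j,M_j)+\log P(\mathbf W_{j+1}^J|M_j)-Q_j . \tag{5}$$
By (P1) and (P2),
$$\omega_j=\log\frac{\pi_j\,P(\mathbf W^{j-1}|\mathbf Z^{j-1},\mathbf S^{j-1},M_{j-1})}{P(\mathbf W^j|\mathbf Z^j,\mathbf S^j,M_j)} . \tag{6}$$
The sum of (6) over blocks telescopes. Substituting it and (5) into (4) gives
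$$Q_j=F_j-\Sigma_j+\sum_{i\le j}(\lambda_i-\nu_i-\omega_i),\qquad F_j\doteq\log\frac{\pi_1\cdots\pi_j\,P(\mathbf W_{j+1}^J|M_j)}{P(W|\mathbf Z^j)} . \tag{7}$$

The supply $F_j$ does not involve $S^k$, and $F_0=0$. Under (a),
$$\mathbb EF_J=H(Y^n,\mathbf K^J|Z^n)-\sum_{i=1}^nH(Y_i|X_i,Z_i)\le\sum_jH(\mathbf K_j)+nC_s .$$
Under (b), $\mathbb EF_J=H(U^k|Z^n)$. Using (F2) and concavity in the first setting, and Lemma 1 in the second, we get
$$\mathbb EF_J\le kR+O(J\log\ell)+o(k)\qquad(\epsilon\to0). \tag{8}$$

#### 4) Equivocation Bound

Condition on $\mathcal G=(U^k,X^n,W,\mathbf K^J,M^J,A^k)$. This fixes every $F_j$. In Case 1 the $S_t$ remain independent, with laws $p(\cdot|U_t)$.

Let $\xi_j$ be $\Sigma_j-\Sigma_{j-1}$ minus its conditional mean, and let $v_j,\beta_j$ be its conditional parameters as in Lemma 2. Put
$$\mu_j=F_j-F_{j-1}-\mathbb E[\Sigma_j-\Sigma_{j-1}|\mathcal G].$$
Given $\mathcal G$, the number $\mu_j$ is constant. Moreover $\tilde Q_{j-1}$ is a function of $\mathbf S^{j-1}$, so it is independent of $\xi_j$. Taking increments in (7),
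$$-\tilde Q_{j-1}+\xi_j-\mu_j\le-\tilde Q_j+E_j,$$
where
$$E_j=[\lambda_j]^++[\nu_j]^-+[\omega_j]^-+|Q_j-\tilde Q_j|+|Q_{j-1}-\tilde Q_{j-1}| .$$
By (F1) and (3), $\mathbb E\,E_j\le\mathbb E\lambda_j+7$. Apply Lemma 2 to the conditional laws given $\mathcal G$:
$$\mathbb E[E_j|\mathcal G]\ge\rho(-\tilde Q_{j-1})-\rho(-\tilde Q_j)+\frac{\theta_2v_j}{2B}-\theta_1\mu_j-O\big(v_j^{5/4}B^{-3/2}+\beta_j^{1/3}\big). \tag{9}$$

Sum (9) over $j$ and take expectations. The potentials cancel by (3). For the main terms,
$$\sum_j\mathbb E\lambda_j=I(S^k;Z^n),\qquad \sum_j\mathbb Ev_j=k\sigma^2(p),\qquad \sum_j\mathbb E\mu_j=\mathbb EF_J-kI_p(S;A).$$
On finite alphabets, $\mathbb E|\imath(S;A)|^3$ is bounded uniformly in $p$, so $\sum_j\mathbb E\beta_j=O(k)$. Hölder's inequality gives $v_j\le\ell^{1/3}\beta_j^{2/3}$. By Jensen's inequality, the error terms total $O(J\ell^{5/4}B^{-3/2}+J\ell^{1/3})$.

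Choose $\ell=\lceil B^{18/11}\rceil$, use (8), divide by $k$, and let $\epsilon\to0$ along a sequence on which $p$ converges to some $p_B$. This yields
$$B\,L_1(B)\ge\frac{\theta_2\sigma^2(p_B)}2-\theta_1x+\theta_1B\,\big(I_{p_B}(S;A)-\Gamma_1\big)-O(B^{-1/11}). \tag{10}$$

Under (b), $I_{p_B}(S;A)=\Gamma_1$ and $\sigma^2(p_B)=\sigma^2$. Under (a), $p_B\in\mathcal P_1$, so the third term is nonnegative. Along any sequence on which $BL_1(B)$ is bounded, (10) forces $I_{p_B}(S;A)\to\Gamma_1$. Compactness and continuity then give $\liminf\sigma^2(p_B)\ge\sigma^2$ along that sequence. In both settings, (2) completes the proof. ∎

### C. Proof of Theorem 2

Use blocks of length $\ell$ as above, and put
$$\delta_j=I(\mathbf S_j;\mathbf Z_j)+I(\mathbf S_j;\mathbf Z_j|\mathbf U_j)+H(\mathbf U_j|\mathbf S_j,\mathbf Z_j,M_{j-1},M_j).$$
The source blocks are independent, so the first two terms sum to at most $I(S^k;Z^n)$ and $I(S^k;Z^n|U^k)$. By (P1), the third sums to $H(U^k|S^k,Z^n,M^J)\le H(U^k|S^k,Z^n)$. Expanding $I(S^k;U^k,Z^n)$ in two ways gives
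$$I(S^k;Z^n|U^k)+H(U^k|S^k,Z^n)=I(S^k;Z^n)+H(U^k|Z^n)-kI(S;U).$$
By Lemma 1, therefore,
$$\sum_j\delta_j\le k\big(2L_2(B)+R-I(S;U)+o(1)\big).$$

Suppose that $2L_2(B)+R-I(S;U)<1/(50\ell)$. For small $\epsilon$, some full block then has $\delta_j\le1/50$. Drop its index and define $\Xi=\imath(\mathbf S;\mathbf U)+\log P(\mathbf U|\mathbf Z)$. The chain rule gives
$$\Xi=\imath(\mathbf S;\mathbf Z)-\imath(\mathbf S;\mathbf Z|\mathbf U)+\log P(\mathbf U|\mathbf S,\mathbf Z).$$
The two boundary states carry at most $2B$ bits. With (F1) this gives $\mathbb E|\Xi|\le\delta_j+4+2B\le7B$. Hence the event $\{|\Xi|\le14B\}$ has probability at least $1/2$.

Consider the law $P'=P_{\mathbf U,\mathbf Z}P_{\mathbf S|\mathbf U}$. We have $D(P\|P')\le1/50$, so by Pinsker's inequality the event has $P'$-probability at least $0.4$.

Under $P'$ and given $(\mathbf U,\mathbf Z)$, the variable $\Xi$ is a constant plus a sum of $\ell$ independent bounded terms. For large $\ell$, their total variance is at least $\ell\sigma^2/2$ with probability at least $0.9$. The Berry–Esseen theorem then bounds the $P'$-probability of the event by $0.1+O(B/\sqrt\ell)$. This is a contradiction when $\ell=c_1B^2$, for a large integer $c_1$ that depends only on $p_{S,U}$. The theorem follows with $c=1/(50c_1)$. ∎

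## IV. Achievability Scheme

**Theorem 3 (Achievability).** *Consider the public link with fixed $r>\log|\hat{\mathcal S}\times\hat{\mathcal U}|$.*

1. *If $\sigma^2>0$ and $R_k=\Gamma_1+x/B$ with $x$ fixed, then $L_1(B)\le\Psi(x)/B+O(B^{-4/3})$.*
2. *If $R_k=\Gamma_2>0$, then $L_2(B)=O(B^{-2})$.*

Combining the three theorems gives the tradeoff.

**Corollary 1.** *On this link, if $\sigma^2>0$ and $R_k=\Gamma_1+x/B$, then $B\,L_1(B)\to\Psi(x)$. In the lossless regime with $\sigma^2>0$ and $R_k=I(S;U)$, the least memory that achieves leakage $\varepsilon\to0$ is*
$$(1+o(1))\frac{\sigma^2}{2\varepsilon}\ \text{ in Case 1},\qquad \Theta(\varepsilon^{-1/2})\ \text{ in Case 2}.$$

### A. Proof of Theorem 3

The encoder keeps a pool of secret bits and derives its pads from it. It feeds both fresh key and plaintext back into the pool. In this way, the part of the plaintext that $S^k$ does not explain is reused as key.

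Fix a test channel $p$ that attains $\Gamma_i$ and, in Case 1, also $\sigma^2$. Let $\mathcal A$ be its output support. In Case 2 put $x=0$. The scheme runs $N$ rounds of $m$ source symbols, so $k=Nm$, and bold letters now denote rounds. It has an integer tolerance $a$. We take $\eta=B^{-3}$ and
$$(m,a)=\big(\lceil B^{1/3}\rceil,\lceil B^{2/3}\rceil\big)\ \text{ in Case 1},\qquad (m,a)=\big(\lfloor c_0B\rfloor,\lfloor B/10\rfloor\big)\ \text{ in Case 2},$$
where $c_0>0$ is a small constant. Throughout, $B$ is large.

#### 1) Codebook Generation

Let $b=\lceil m\log|\mathcal A|+\log(1/\eta)\rceil$. For $\mathbf a\in\mathcal A^m$, choose disjoint cells in $\{0,1\}^b$ of sizes $\lceil(1-\eta)2^bp(\mathbf a)\rceil$. They fit because $|\mathcal A|^m\le\eta2^b$.

The pool $\Pi_t$ has $B_0$ bits and starts at zero. For each round, draw two independent uniformly random functions. The function $g_t$ maps a pool value to $b$ bits. The function $h_t$ maps a pool value, a $b$-bit word and a key string to a pool value. These functions are public.

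#### 2) Source Encoding

The encoder buffers $\mathbf V_t$ and passes it through the test channel to get $\mathbf A_t$. It then draws $T_t$ uniformly from the cell of $\mathbf A_t$. With $\imath_t=\imath(\mathbf S_t;\mathbf A_t)$,
$$w_t\doteq2^bP(T_t|\mathbf S_t)\le2^{\imath_t}/(1-\eta)\le2^{\imath_t+2\eta}. \tag{11}$$

#### 3) Key Schedule

The encoder computes $\bar\imath_t=\mathbb E[\imath_t|\mathbf V_t,\mathbf A_t]$. Its key demand $G_t$ is an unbiased random rounding of $[\bar\imath_t+mx/B-\eta]^+$ to an adjacent integer.

The variable $\bar\imath_t$ is a sum of $m$ bounded i.i.d. terms of mean $\Gamma_i>0$. So the positive part alters its argument with probability $e^{-\Omega(m)}$, and $\mu\doteq\mathbb EG_t\in[mR_k-\eta,\,mR_k]$. The i.i.d. variables $\xi_t\doteq\imath_t+2\eta-G_t$ satisfy
$$\mathbb E\xi_t=-mx/B+O(\eta),\qquad \mathbb E\xi_t^2=m\sigma^2(p)+O(1),\qquad |\xi_t|=O(m). \tag{12}$$
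For the second moment, note that $\imath_t-\bar\imath_t$ is centred given $(\mathbf V_t,\mathbf A_t,G_t)$.

Announcing every $G_t$ could leak too much, so the encoder announces only rare corrections.

**Lemma 3.** *There is a causal rule, using $O(\log a)$ bits of memory, that turns $G_1,G_2,\dots$ into symbols $\chi_t\in\{0,\pm1\}$ and integers $\kappa_t\ge0$. Each $\kappa_t$ is determined by $\chi^t$, and*
$$e_t\doteq\sum_{s\le t}(\kappa_s-G_s)\in[-2a,2a],\qquad H(\chi^N)=O(Nm/a^2+1).$$

The proof is in Appendix B.

#### 4) Encryption

The encoder reads $\kappa_t$ new key bits $\mathbf K_t$ and computes
$$\mathbf X_t=T_t\oplus g_t(\Pi_{t-1}),\qquad \Pi_t=h_t(\Pi_{t-1},T_t,\mathbf K_t).$$
It sends $(\chi_t,\mathbf X_t)$, which takes $b+2\le rm$ bits. The buffer and the schedule occupy $O(m)$ bits, so we can take $B_0=B-O(m)$. The mean number of key bits read is at most $kR_k+2a$.

#### 5) Decoding and Distortion

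The receiver obtains $\kappa_t$ from $\chi^t$ and runs the same pool. It recovers every $T_t$, and hence $\mathbf A_t$, without error. Both distortion constraints hold for every choice of the functions.

#### 6) Equivocation Analysis

Let $P_\chi(\cdot|s^k)$ be the ciphertext law when the schedule is frozen at $\chi^N$, the key is uniform, and the plaintexts are drawn independently from $P(\cdot|\mathbf s_t)$. Dropping the requirement that the schedule equals $\chi^N$ gives $P(\mathbf X^N,\chi^N|S^k)\le P_\chi(\mathbf X^N|S^k)$. Therefore
$$I(S^k;\chi^N,\mathbf X^N)\le H(\chi^N)+\mathbb E\log\big[2^{Nb}P_\chi(\mathbf X^N|S^k)\big]. \tag{13}$$

Condition on the source, private randomness and key of the true run. These determine all $T_t$, $G_t$ and $\kappa_t$, and they are independent of the functions. Consider a second run, marked by primes, with the same functions and schedule. It has an independent key and independent plaintexts $T_t'\sim P(\cdot|\mathbf S_t)$. With probabilities taken over the functions and the second run, put
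$$\zeta_t=2^{tb}\Pr\{\mathbf X'^t=\mathbf X^t\},\qquad \zeta_t^*=2^{tb}\Pr\{\mathbf X'^t=\mathbf X^t,\ \Pi_t'=\Pi_t\}.$$
By Jensen's inequality, the last term of (13), averaged over the functions, is at most $\mathbb E\log\zeta_N$.

If the two pools differ, the next ciphertexts agree with probability $2^{-b}$. If the pools agree, the ciphertexts agree exactly when $T'_t=T_t$, which has probability $2^{-b}w_t$. The next pools agree if all arguments of $h_t$ agree, and otherwise with probability $2^{-B_0}$. Using $w_t\le2^b$ and (11),
$$\zeta_t\le\zeta_{t-1}+2^b\zeta^*_{t-1},\qquad \zeta_t^*\le2^{\xi_t-e_t+e_{t-1}}\zeta^*_{t-1}+2^{-B_0}\zeta_t . \tag{14}$$

We dominate this recursion by a queue. Put
$$B_1=B_0-2a-\log(1/\eta),\qquad B_2=B_1-b-2a-\log(1/\eta).$$
Let $q_0=0$, and let $q_t$ be $q_{t-1}+\xi_t$ clipped to $[0,B_2]$. Define the total overflow $\Lambda_t=\sum_{s\le t}[q_{s-1}+\xi_s-B_2]^+$, and let $\Upsilon_t=2^{B+\Lambda_t}(1+\eta)^{2t}$. We claim that
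$$\zeta_t\le\Upsilon_t,\qquad \zeta_t^*\le\Upsilon_t\,2^{q_t-e_t-B_1}. \tag{15}$$

Both bounds hold at $t=0$, where $\zeta_0=\zeta_0^*=1$. Assume that they hold at $t-1$. Then
$$2^b\zeta^*_{t-1}\le\Upsilon_{t-1}2^{b+B_2+2a-B_1}=\eta\Upsilon_{t-1},$$
so $\zeta_t\le(1+\eta)\Upsilon_{t-1}$. Next, $q_{t-1}+\xi_t\le q_t+\Lambda_t-\Lambda_{t-1}$ and $2^{-B_0}\le\eta\,2^{q_t-e_t-B_1}$. Thus (14) gives
$$\zeta_t^*\le\Upsilon_{t-1}2^{\Lambda_t-\Lambda_{t-1}}\big(1+\eta(1+\eta)\big)\,2^{q_t-e_t-B_1},$$
which proves (15). In particular, $\log\zeta_N\le B+\Lambda_N+3\eta N$.

To bound the overflow, let $f$ be convex with $f'(0)=0$ and $f'(B_2)=1$. Then $\Lambda_t-\Lambda_{t-1}\le f(q_{t-1}+\xi_t)-f(q_t)$. Since $f(q_0)=\min f$, summing gives $\mathbb E\Lambda_N\le N\delta_f$, where
$$\delta_f\doteq\max_{q\in[0,B_2]}\mathbb E\,[f(q+\xi_1)-f(q)].$$
For each $N$, fix functions that are no worse than the average, and let $N\to\infty$. By (13) and Lemma 3,
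$$L_i(B)\le\delta_f/m+O(a^{-2}+\eta). \tag{16}$$

#### 7) Evaluation in the Two Cases

In Case 1, $B_2=B-O(B^{2/3})$. With $y=2x/\sigma^2$, take
$$f'(q)=\frac{e^{yq/B_2}-1}{e^y-1},$$
or $f'(q)=q/B_2$ if $y=0$. This function satisfies
$$\frac{\sigma^2}2f''-\frac{x}{B_2}f'=\frac{\Psi(x)}{B_2}.$$
On $[-B_2,2B_2]$ we have $f''=O(B^{-1})$ and $f'''=O(B^{-2})$. Taylor's formula and (12) give
$$\frac{\delta_f}m\le\frac{\Psi(x)}B+O\Big(\frac{B-B_2}{B^2}+\frac1{mB}+\frac{m^2}{B^2}\Big)=\frac{\Psi(x)}B+O(B^{-4/3}).$$
Since $a^{-2}=O(B^{-4/3})$, the first claim follows from (16).

In Case 2, $\sigma^2(p)=0$, and $B_2\ge B/2$ if $c_0$ is small. Take $f(q)=q^2/(2B_2)$. By (12),
$$\delta_f\le|\mathbb E\xi_1|+\mathbb E\xi_1^2/(2B_2)=O(1/B).$$
Both $m$ and $a$ are of order $B$, so (16) gives the second claim. ∎

## V. Special Case: Binary Model

Let $S\sim\mathcal B(1/2)$ and $U=S\oplus\mathcal B(\alpha)$ with $0<\alpha<1/2$. Both distortions are Hamming. The main and wiretap channels are binary symmetric, with crossover probabilities $\epsilon_1\le\epsilon_2\le1/2$. This channel is stochastically degraded, and $R=R_k+r[H_b(\epsilon_2)-H_b(\epsilon_1)]$.

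**Corollary 2.** *Let $D_s\ge\alpha$, $D_u\le1/2$ and $\gamma\doteq\min\{D_s,\alpha*D_u\}<1/2$. Then Theorem 1 applies with*
$$\Gamma_1=1-H_b(\gamma),\qquad \sigma^2=\alpha(1-\alpha)\log^2\frac{1-\gamma}{\gamma}.$$
*Its bound is tight when $\epsilon_1=\epsilon_2=0$, $r>1$ is fixed and $R_k=\Gamma_1+x/B$.*

*Proof.* For every $p\in\mathcal P_1$, one of the bits $\hat S,\hat U$, call it $T$, has $\Pr\{S\ne T\}\le\gamma$. By strict concavity, $H(S|A)\le H_b(\gamma)$, with equality exactly when $\Pr\{S\ne T|A\}=\gamma$ almost surely. Equality is attained by $\hat S=\hat U=U\oplus\mathcal B(d)$ with $\alpha*d=\gamma$.

Thus every minimiser has
$$\imath(S;A)=\log\big(2(1-\gamma)\big)-\mathbb I_{\{S\ne T\}}\log\frac{1-\gamma}\gamma .$$
Given $(U,A)$, the indicator has variance $\alpha(1-\alpha)$. Finally, the proof of Theorem 3 needs only $r>\log|\mathcal A|$, and the minimiser above has $|\mathcal A|=2$. ∎

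Take $\alpha=0.25$, as in [1], and $D_u=0$. On this noiseless link, at key rate $1-H_b(0.25)\approx0.189$, the least leakage is asymptotically $\sigma^2/(2B)\approx0.236/B$ in Case 1. In Case 2 it is $\Theta(B^{-2})$.

**Remark 2.** The read-once assumption is essential. An encoder with free access to the whole key could add to $U_t$ the $t$-th bit of a codeword indexed by that key. By soft covering, this hides $S^k$ without any state once $R_k>1-H_b(\alpha)$.

**Remark 3.** The function $R_s(D_s)$ in [1, Corollary 2] must be read as the direct rate-distortion function, also in Case 1. The indirect one would give $\Delta_s\le R_k$ at $D_s=\alpha$ on the public link, whereas sending $U^k$ in the clear leaves equivocation $H_b(\alpha)$. Our threshold agrees with [2].

## VI. Concluding Remarks

The key saved by protecting only the semantics is paid for in encoder memory. On a public link of sufficient bandwidth, the Case 1 price near the threshold is governed by the single number $\sigma^2$, when it is positive. In the lossless regime, access to the semantic samples leaves the threshold unchanged but reduces the required memory to the order of its square root.

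Several questions remain open. We have not matched Theorem 1 on noisy channels, where channel fluctuations may add to the loss, or at the minimum bandwidth. In Case 2, the constant is unknown and our lower bound covers only the lossless regime. The cipher uses random tables and is not computationally efficient. The Gaussian model of [1] lies outside our finite-alphabet proofs.

## Appendix A: Proof of Lemma 2

Part 1 is immediate. For part 2, quantile functions preserve order and $0\le\phi\le1$, so
$$\rho(G)-\rho(G')\le\int_0^1(q_{G'+E}-q_{G'})\,\phi\le\mathbb E\,E .$$
In particular, $|\rho(G)-\rho(G')|\le\mathbb E|G-G'|$.

For part 3, assume $v>0$ and let $N$ be standard normal. The mean central limit theorem [18] states that the Wasserstein-1 distance between $\xi/\sqrt v$ and $N$ is at most $\beta/v^{3/2}$. The distance between $\xi$ and $\sqrt vN$ is therefore at most
$$\min\{\beta/v,\,2\sqrt v\}\le(4\beta)^{1/3}.$$
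So it suffices to treat $\xi=\sqrt vN$.

For $0<s\le v$, let $F_s$ and $f_s$ be the distribution function and density of $G+\sqrt sN$. With $\Phi(u)=\int_0^u\phi$,
$$\rho(G+\sqrt sN)=\int_{\mathbb R}\big[\theta_1\mathbb I_{\{z>0\}}-\Phi(F_s(z))\big]\,dz .$$
The law is a finite Gaussian mixture, so we may differentiate under the integral. The heat equation $\partial_sF_s=f_s'/2$ and integration by parts give
$$\frac{d}{ds}\rho(G+\sqrt sN)=\frac12\int_{\mathbb R}\phi'(F_s)\,f_s^2\,dz .$$

Enlarge the interval containing $G$ by $\tau=B^{1/2}v^{1/4}$ on each side, and call the result $\mathcal I$. By Markov's inequality, $f_s$ has mass at most $\sqrt v/\tau$ outside $\mathcal I$. Also $\int_{\mathbb R}\sqrt{\phi'(F_s)}\,f_s=\sqrt{\theta_2}$, and $\phi'$ is bounded. The Cauchy–Schwarz inequality on $\mathcal I$ yields
$$\int_{\mathbb R}\phi'(F_s)f_s^2\ \ge\ \frac{\big(\int_{\mathcal I}\sqrt{\phi'(F_s)}\,f_s\big)^2}{B+2\tau}\ \ge\ \frac{\theta_2}B-O\Big(\frac\tau{B^2}+\frac{\sqrt v}{\tau B}\Big).$$
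The error term is $O(v^{1/4}B^{-3/2})$. Integrating over $s\in(0,v]$ proves part 3, since part 2 gives continuity at $s=0$. ∎

## Appendix B: Proof of Lemma 3

We have $|G_t-\mu|=O(m)$, so our choices of $(m,a)$ give $|G_t-\mu|+1\le a/2$. Before rounding, $G_t$ is a function of $m$ independent variables with bounded differences. Hence $\mathbb E\,e^{s(G_t-\mu)}\le e^{O(m)s^2}$ for all real $s$.

*The rule.* Let $2^d\le a^2/m<2^{d+1}$. The *level* of a time $t\ge0$ is the least $j\in\{0,\dots,d\}$ such that $2^{d-j}$ divides $t$. Level $j$ has threshold
$$\tau_j=\tfrac a2\big(3-2^{-j/4}\big)\in[a,\tfrac32a).$$
Start with $E_0=0$. At time $t$, form
$$\tilde E_t=E_{t-1}+G_t-\lfloor t\mu\rfloor+\lfloor(t-1)\mu\rfloor .$$
If $|\tilde E_t|$ exceeds the threshold for the level of $t$, make a correction by setting $\chi_t=\operatorname{sign}\tilde E_t$. Otherwise set $\chi_t=0$. Put $E_t=\tilde E_t-a\chi_t$.

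By induction, $|\tilde E_t|\le2a$ and $|E_t|$ never exceeds the current threshold. Moreover, $|E_t|\le a$ after a correction.

*The key counts.* The estimate $\hat C_t=\lfloor t\mu\rfloor+a\sum_{s\le t}\chi_s$ differs from $C_t=\sum_{s\le t}G_s$ by $E_t$. Since $C_t$ is nondecreasing, $\max_{0\le s\le t}\hat C_s$ is also within $3a/2$ of $C_t$. Let $\kappa_t$ be the increment of this running maximum. Then $\kappa_t\ge0$ and $|e_t|\le2a$. The encoder stores only $E_t$ and $\max_{s\le t}\hat C_s-\hat C_t$, which are integers of size $O(a)$.

*The entropy.* Suppose a correction occurs at a time $t$ of level $j\ge1$. The time $t'=t-2^{d-j}$ has level at most $j-1$. Let $s$ be the last correction time in $(t',t)$, or $s=t'$ if there is none. In either case $|E_s|\le\tau_{j-1}$, so
$$\Big|\sum_{s<u\le t}(G_u-\mu)\Big|\ge\tau_j-\tau_{j-1}-1\ge\frac{a\,2^{-j/4}}{20}.$$
The last step holds for large $a$, because $a2^{-j/4}\ge\sqrt a$.

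Apply Doob's maximal inequality to the sums taken backwards from $t$ over at most $2^{d-j}$ terms. Since $m2^d\le a^2$, there is a constant $c_2>0$ such that
$$\Pr\{\chi_t\ne0\}\le2\exp\Big(-c_2\frac{a^22^{-j/2}}{m2^{d-j}}\Big)\le2\exp\big(-c_22^{j/2}\big).$$
Also $H(\chi_t)\le3\sqrt{\Pr\{\chi_t\ne0\}}$. Each period of $2^d$ rounds contains one time of level $0$ and $2^{j-1}$ times of level $j\ge1$. The entropies in a period therefore sum to $O(1)$, and
$$H(\chi^N)=O(N2^{-d}+1)=O(Nm/a^2+1).\qquad∎$$
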